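# Fair Division or Equilibrium? The Exact Trade-off Between Two Losses in Exchange Economies with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

Guo, Kandasamy, Gonzalez, Jordan and Stoica introduced two losses for learning in an exchange economy, one for competitive equilibrium (CE) and one for fair division (FD). We ask whether the two goals conflict. We determine the optimal trade-off between them, up to constant factors, near a generic economy with $n$ agents, $m$ resources and unknown $\beta$-smooth utilities, where $\beta>2$. Both losses can be kept to $O(\sqrt T)$ together. If $n\le m$, no mechanism with sublinear CE loss does better on either. If $n>m$, the optimal FD loss falls to $T^{1/\beta}$, the rate one would obtain if experiments were free. The price in CE loss is discontinuous: an FD loss of $o(\sqrt T)$ already forces the CE loss above $T^{1/2+1/(4\beta-4)}$.

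## 1 Introduction

A mechanism that divides resources without knowing the agents' preferences has to experiment, and the agents bear the cost. Guo et al. [8] measure this cost in two ways. The CE loss charges for departures from a competitive equilibrium. The FD loss charges only for inefficiency and for leaving agents worse off than their endowments. For a parametric class of utilities, they give one algorithm with the same $\widetilde O(\sqrt T)$ bound for both.

The two losses vanish on very different sets. A generic economy has finitely many equilibria, whereas its efficient and individually rational allocations form a set of dimension $n-1$. A mechanism might therefore experiment inside the larger set at no cost in fair division. This raises our question: *how much better can a mechanism divide resources if it imitates the equilibrium less closely?*

### 1.1 Contributions & summary of results

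Let $\mathsf F_T(B)$ be the minimax FD loss among mechanisms with CE loss at most $B$, over a small $C^\beta$ ball around a generic smooth economy. No mechanism meets a budget $B\le c\sqrt T$. For $C\sqrt T\le B\le cT$, we prove

$$
\mathsf F_T(B)\asymp
\begin{cases}
\sqrt T, & n\le m,\\[2pt]
T^{1/\beta}+\min\{\sqrt T,\;T B^{-\gamma}\}, & n>m,
\end{cases}
\qquad \gamma=\frac{2\beta-2}{2\beta-1}. \tag{1}
$$

The second line also holds for all larger $B$. There are two main consequences.

**The $\sqrt T$ rate can be beaten exactly when agents outnumber resources.** In that case the other agents can absorb any small change in one agent's bundle without loss of efficiency. For generic CES economies with $n>m$, this gives FD loss $O(T^\varepsilon)$ for any $\varepsilon>0$, with no knowledge of the functional form.

**The frontier has a jump.** Take $\beta=3$ and $n>m$. Both losses can be of order $T^{1/2}$. Raising the CE budget buys nothing until it reaches $T^{5/8}$. The FD loss then decreases, and reaches its minimum $T^{1/3}$ at budget $T^{5/6}$.

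### 1.2 Related work

The closest work is [8], whose model and losses we use. Liu et al. [10] extend that model to Markov exchange economies. Related bandit problems include matching markets [9] and Nash welfare maximization [16]. We know of no earlier bound below $\sqrt T$ for the FD loss, and of no trade-off between the two losses. The bounds in [8] are polynomial in $n$ and $m$, while our constants depend on the economy.

For one strongly concave $\beta$-smooth objective, the optimal error after $T$ free queries is of order $T^{-(\beta-1)/\beta}$ [13]. Akhavan et al. [1] obtain cumulative regret $T^{1/\beta}$, charged at the iterates rather than at the queries. When queries are charged, as they are here, Shamir [14] proves a $\sqrt T$ lower bound even for quadratics. Our lower bounds use his observation that small regret limits information, together with small-scale perturbations as in [13]. Refitting polynomials in shrinking windows appears in [3].

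Trade-offs between regret and final accuracy are studied in [4, 15], and free exploration from diverse contexts in [2]. The efficiency part of the FD loss resembles Pareto regret, which has been studied for finitely many arms [6, 7] and for generalized linear rewards [11]. Generic regularity of equilibria and the manifold structure of the Pareto set are classical [5, 12]. We prove the versions we need.

## 2 Background

### 2.1 Exchange economies

There are $n\ge2$ agents and $m\ge2$ divisible resources. Agent $i$ has a utility $u_i$ on $[0,1]^m$ and an endowment $e_i\in(0,1)^m$, with $\sum_i e_i=\mathbf 1$. Allocations lie in $\mathcal X=\{x\ge0:\sum_i x_i\le\mathbf 1\}$, and prices lie in the simplex $\Delta$. Let

$$v_i(p)=\max\{u_i(z):z\in[0,1]^m,\ p\cdot z\le p\cdot e_i\}.$$

A pair $(x,p)\in\mathcal X\times\Delta$ is an *equilibrium* if each $x_i$ solves this problem. We write $\mathcal E$ for the set of equilibria.

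### 2.2 Fair division

An allocation is *efficient* if no feasible allocation helps one agent while hurting none. The *contract set* $\mathcal C$ consists of the efficient allocations with $u_i(x_i)\ge u_i(e_i)$ for all $i$.

## 3 Online Learning Formulation

In round $t\le T$, the mechanism plays $(x_t,p_t)\in\mathcal X\times\Delta$. It observes each $u_i(x_{t,i})$ plus conditionally centered $\sigma$-sub-Gaussian noise. The horizon and the endowments are known.

### 3.1 Losses

The losses of [8] are

$$
\begin{aligned}
\ell^{\rm CE}(x,p)&=\sum_i\big(v_i(p)-u_i(x_i)\big)^+,&
\ell^{\rm SI}(x)&=\sum_i\big(u_i(e_i)-u_i(x_i)\big)^+,\\
\ell^{\rm PE}(x)&=\inf_{y\text{ efficient}}\sum_i\big(u_i(y_i)-u_i(x_i)\big)^+,&
\ell^{\rm FD}(x)&=\max\{\ell^{\rm PE}(x),\ell^{\rm SI}(x)\}.
\end{aligned}
$$

We write $L_T^{\rm CE}$ and $L_T^{\rm FD}$ for the sums over $T$ rounds.

### 3.2 Model and assumptions

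Fix $\beta>2$ and $\kappa>0$, and put $K=[\kappa,1]^m$ and $K'=[2\kappa,1]^m$. We use the Hölder space $C^\beta$, in which the derivatives of order $\beta-1$ are Lipschitz when $\beta$ is an integer.

Utilities have the form $u_i=\mu\circ f_i$. The fixed link $\mu$ is continuous on $[0,\infty)$, and is $C^\infty$ with $\mu'>0$ on $(0,\infty)$. In [8], $f_i$ is linear in known features. Here it is nonparametric.

**Definition 3.1.** An economy $f=(f_i)$ is *admissible* if:

- **(A1)** each $f_i$ is continuous, concave and strictly increasing in every coordinate, with $f_i(0)=0$;
- **(A2)** on $K$, each $f_i$ is $C^\beta$, with positive partial derivatives and negative definite Hessian;
- **(A3)** every allocation in $\mathcal C$ has all coordinates greater than $2\kappa$.

It is *smooth* if, in addition, each $f_i$ is $C^\infty$ on $K$.

The ball $\mathcal N_r$ around $f^\circ$ consists of the admissible $f$ with $\sup|f-f^\circ|+\|f-f^\circ\|_{C^\beta(K)}\le r$.

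Let $\mathcal A=\{x\in(K')^n:\sum_i x_i=\mathbf 1\}$. On $\mathcal A\times\Delta$, define the *mismatch* and the *imbalance*

$$
M_u(x,p)=\sum_i\big|\nabla u_i(x_i)-(\mathbf 1\cdot\nabla u_i(x_i))\,p\big|,
\qquad
W(x,p)=\sum_i|p\cdot(x_i-e_i)|.
$$

The equilibria are the pairs with $M_u=W=0$ (Lemma A.2). Let $\mathcal B=\{W=0\}$ be the set of *balanced* pairs. Away from the boundary of $\mathcal A\times\Delta$, it is a manifold of dimension $n(m-1)$. Put

$$P_i=\frac{\nabla f_i}{\mathbf 1\cdot\nabla f_i},\qquad \Psi_f(x,p)=(P_i(x_i)-p)_i,$$

and regard $\Psi_f$ as a map $\mathcal B\to(\mathbf 1^\perp)^n$. The *Engel direction* of agent $i$ is $w_i=-(\nabla^2f_i)^{-1}\nabla f_i$. It is the direction in which her demand moves when her income rises at fixed prices.

**Definition 3.2.** An admissible economy is *nondegenerate* if, at each equilibrium $(x^*,p^*)$:

- **(G1)** $D\Psi_f$ is invertible, which is the usual regularity condition;
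- **(G2)** every net trade $\zeta_i=x_i^*-e_i$ is nonzero;
- **(G3)** for each $i$, the vectors $\{w_l(x_l^*)\}_{l\ne i}$ have rank $\min(m,n-1)$.

**Proposition 3.3.** *Nondegenerate economies are open among admissible economies and dense among smooth ones.*

## 4 Algorithm and Theoretical Results

Fix a finite set $Z\subset[-1,1]^m$ on which polynomials of degree less than $\beta$ interpolate uniquely. To *fit agent $i$ at a bundle $b$ with width $s$*, do the following. For each $z\in Z$, play a pair with $x_i=b+sz$, called a *probe*, for $\lceil s^{-2\beta}\rceil$ rounds. Then let $\hat u_i$ interpolate the agent's average feedback at these bundles.

> **Algorithm 1.** *Input:* a mode (balanced or efficient) and a final width $h$. Set $h_0=T^{-1/(\beta(2\beta+m))}$ and $h_k=2^{-k}h_0$.
>
> **Initialization phase,** using arbitrary probes.
> 1. Fit every agent with width $h_0$ at each point of an $h_0$-net of $[2\kappa,1-2\kappa]^m$ of size $O(h_0^{-m})$.
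> 2. Estimate each gradient from the fit at the nearest net point. Let $\omega^0=(x^0,p^0)$ minimize $M_{\hat u}$ over $\mathcal B$, to within $1/T$.
> 3. (Epoch 0.) Refit each agent $i$ at $x_i^0$ with width $h_0$.
>
> **Learning phase.** For $k=1,2,\dots$:
>
> 4. Using the fits of epoch $k-1$, define $J_k(\omega)=M_{\hat u}(\omega)+h_k^{\beta-2}|\omega-\omega^{k-1}|$. Let $\omega^k=(x^k,p^k)$ minimize $J_k$ over $\mathcal B$.
> 5. If $h_k<h$, play $\omega^k$ in all remaining rounds.
> 6. Otherwise, refit each agent $i$ at $x_i^k$ with width $h_k$. Among the pairs that give her the required bundle, the probe is:
>    - in *balanced* mode, the pair in $\mathcal B$ nearest to $\omega^k$;
>    - in *efficient* mode, the minimizer of $J_k$ in $\mathcal A\times\Delta$.

Ties are broken by a fixed rule. If there is no candidate probe, any feasible pair with the required bundle is used. The algorithm knows $\beta$ and $\kappa$, but not $f^\circ$, $r$, $\mu$ or $\sigma$.

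**On the algorithm design.** An equilibrium is both efficient and balanced, and a nearby experiment must give up one of these properties. A balanced probe at distance $s$ costs $s^2$ in both losses. An efficient probe costs only a squared estimation error in FD loss. However, it transfers wealth between agents, and so costs $s$ in CE loss.

### 4.1 Upper bounds on the loss

Fix a nondegenerate $f^\circ$ and a sufficiently small $r>0$, and let $T$ be sufficiently large. The positive constants $c,C$ may depend on $f^\circ$, $r$ and the model parameters. They do not depend on $T$, $h$ or the mechanism.

**Theorem 4.1.** *For every $f\in\mathcal N_r$, Algorithm 1 satisfies the following.*

*(a) In balanced mode with $h=T^{-1/(4\beta-4)}$, we have $\mathbb EL_T^{\rm FD}\le\mathbb EL_T^{\rm CE}\le C\sqrt T$.*

*(b) If $n>m$, then in efficient mode with $T^{-1/(2\beta)}\le h\le T^{-1/(4\beta-4)}$,*

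$$\mathbb EL_T^{\rm FD}\le C\,Th^{2\beta-2},\qquad \mathbb EL_T^{\rm CE}\le C\,h^{1-2\beta}.$$

### 4.2 Lower bounds on the loss

**Theorem 4.2.** *Suppose also that $f^\circ$ is smooth and that the noise is independent $N(0,\sigma^2)$ with $\sigma>0$. For any mechanism, let $F=\sup_{\mathcal N_r}\mathbb EL_T^{\rm FD}$ and $B=\sup_{\mathcal N_r}\mathbb EL_T^{\rm CE}$. Then:*

*(a) $F\ge cT^{1/\beta}$;*

*(b) $F\ge c\min\{\sqrt T,\,TB^{-\gamma}\}$ and $B\ge c\sqrt T$;*

*(c) if $n\le m$ and $B\le cT$, then $F\ge c\sqrt T$.*

**Corollary 4.3.** *Under these assumptions, (1) holds for $C\sqrt T\le B\le cT$. If $n>m$, it holds for all $B\ge C\sqrt T$.*

*Proof.* The lower bounds are Theorem 4.2. Balanced mode meets the budget with FD loss $O(\sqrt T)$. For $n>m$, put $h=\max\{(C/B)^{1/(2\beta-1)},T^{-1/(2\beta)}\}$. If $h\le T^{-1/(4\beta-4)}$, apply Theorem 4.1(b). Otherwise $TB^{-\gamma}\ge c\sqrt T$, and balanced mode suffices. ∎

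**Proof sketch.** Near an equilibrium, the map from the contract set to one agent's bundle has rank $\min(m,n-1)$. When $n>m$, it is locally onto, so efficient probes exist. Each epoch estimates the utilities well enough to construct the probes of the next.

For the lower bound, note that a mechanism can hide some wealth transfers from the CE loss by adjusting the announced prices. But prices have only $m-1$ degrees of freedom, while a bundle has $m$. We find a remaining direction in which moving a bundle by $s$ costs either $s$ in CE loss or $s^2$ in FD loss. We then perturb the utility by an oscillation in that direction. Full proofs are in Appendices A–C.

## 5 Example: CES Economies

Let $f_i(z)=\sum_j\theta_{ij}z_j^\rho$ and $\mu(s)=s^{1/\rho}$, with $0<\rho<1$ and $\theta_{ij}>0$. Put $a_{ij}=\theta_{ij}^{1/(1-\rho)}$, and let $A_{-i}$ be the matrix $(a_{lj})$ without row $i$.

**Proposition 5.1.** *For small $\kappa$, this economy is smooth and admissible. It is nondegenerate if and only if every agent trades at equilibrium and every $A_{-i}$ has full rank. If $n\le m$, then $F\ge c\sqrt T$ on every ball around it, with no restriction on $B$.*

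Around CES economies, the threshold $n>m$ is therefore sharp even for mechanisms that ignore the CE loss.

## 6 Conclusion

Equilibria are fair and efficient, but when agents outnumber resources, learning an equilibrium at the best rate is incompatible with dividing resources at the best rate. Formula (1) quantifies the conflict.

Our results concern the dependence on $T$. We do not control the dependence on $n$ and $m$, or the cost of the nonconvex minimizations in Algorithm 1. Economies with boundary allocations, such as linear ones, are outside our model. For general economies with $n\le m$, we leave open whether a linear CE loss can ever buy an FD loss below $\sqrt T$.

## A Technical Lemmas

Constants in Appendices A and B are uniform over $\mathcal N_r$. Write $f(x)=(f_i(x_i))_i$, $\tau_i=\mathbf 1\cdot\nabla f_i$ and $M=M_u$. Fix a $C^\infty$ cutoff $\chi$ that equals 1 on $K'$ and vanishes outside $[3\kappa/2,1]^m$.

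On $K$ we have $f_i\asymp1$ and $\tau_i\asymp1$, so $M(x,p)\asymp\sum_i|P_i(x_i)-p|$. Now let $y\in K'$ and $z\in[0,1]^m$. Since $f_i(y)\asymp1$, the differences $u_i(z)-u_i(y)$ and $f_i(z)-f_i(y)$ have the same sign and comparable size. We use this without further comment.

The first half of the segment from $y$ to $z$ lies in $K$. Hence (A1) and (A2) give

$$f_i(z)\le f_i(y)+\nabla f_i(y)\cdot(z-y)-c|z-y|^2.$$

By Young's inequality, for every $p\in\Delta$,

$$
\frac{f_i(z)-f_i(y)}{\tau_i(y)}\le p\cdot(z-y)+C|P_i(y)-p|^2-c|z-y|^2. \tag{2}
$$

We use the inverse function theorem in the following standard form. Suppose $DG$ is sufficiently close, throughout a ball, to a fixed surjective linear map $L$. For $\omega$ in the concentric ball of half the radius and $|y-G(\omega)|\le c$, there is $\omega'$ with $G(\omega')=y$ and $|\omega'-\omega|\le C|y-G(\omega)|$. If $L$ is invertible, then $G$ is bi-Lipschitz on the ball. The constants depend only on $L$ and the radius.

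**Lemma A.1.** *Let $f$ be admissible.*

*(a) If $b\ge f(e)$ and no feasible $x$ has $f_i(x_i)>b_i$ for all $i$, then some $y\in\mathcal C$ has $f(y)\le b$.*

*(b) The set $\mathcal C$ is compact. If $\psi\in C^\beta$ has small enough $C^2$ norm, then $f+\chi\psi$ is admissible.*

*Proof.* Suppose a feasible $x$ has $f(x)\ge b'\ge0$, with strict inequality for agent $i$. Then $x_i\ne0$, and sharing a small fraction of $x_i$ among the other agents makes all the inequalities strict.

(a) Put $b(s)=f(e)+s(b-f(e))$. Take the largest $s\in[0,1]$ for which some feasible $y$ has $f(y)\ge b(s)$. No feasible allocation exceeds $b(s)$ in every coordinate, by maximality if $s<1$ and by hypothesis if $s=1$. By the observation above, $f(y)=b(s)$ and $y$ is efficient.

(b) By the same observation, under (A1) an allocation is efficient exactly when no allocation is strictly better for everyone. This property and individual rationality both pass to limits when the allocations converge and the utilities converge uniformly. Hence $\mathcal C$ is compact, and (A3) survives small perturbations that satisfy (A1). Conditions (A1) and (A2) survive because the derivative inequalities are strict on $K$ and $\chi$ vanishes outside $[3\kappa/2,1]^m$. ∎

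**Lemma A.2.** *For an admissible economy:*

*(a) $\ell^{\rm FD}(x)\le\ell^{\rm CE}(x,p)$ on $\mathcal X\times\Delta$;*

*(b) $\ell^{\rm FD}(x)\ge c\,\mathrm{dist}(x,\mathcal C)^2$ on $\mathcal X$;*

*(c) on $\mathcal A\times\Delta$, we have $\ell^{\rm PE}\le CM^2$ and $\ell^{\rm CE}\le C(M^2+W)$, and $M=0$ implies efficiency;*

*(d) $\ell^{\rm CE}$ is continuous, and its zero set is $\mathcal E=\{M=W=0\}$.*

*Proof.* (a) Endowments are affordable, so $\ell^{\rm SI}\le\ell^{\rm CE}$, as noted in [8]. If $u_i(x_i')>v_i(p)$ for all $i$, then $p\cdot\sum_ix_i'>p\cdot\mathbf 1$, so $x'$ is infeasible. Lemma A.1(a) therefore gives an efficient $y$ with $u_i(y_i)\le v_i(p)$ for all $i$. Thus $\ell^{\rm PE}\le\ell^{\rm CE}$.

(b) For an efficient $x'$, apply Lemma A.1(a) to the coordinatewise maximum $b=\max\{f(x'),f(e)\}$. The resulting $y\in\mathcal C$ satisfies

$$\sum_i(u_i(y_i)-u_i(x_i))^+\le\sum_i(u_i(x_i')-u_i(x_i))^++\ell^{\rm SI}(x).$$

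Since $y$ is interior and efficient, $\sum_iy_i=\mathbf 1$ and all the $P_i(y_i)$ equal one price $p$. Summing (2) shows that the left side is at least $c|x-y|^2$. Now take the infimum over $x'$.

(c) Apply (2) with base point $x_i$. Maximizing over affordable $z$ gives the CE bound. Next choose an efficient $y$ with $f(y)\ge f(x)$, put $z=y_i$, and sum over $i$. The nonnegative terms $(f_i(y_i)-f_i(x_i))/\tau_i(x_i)$ sum to at most $CM^2$. This proves the other two claims.

(d) Continuity follows from Berge's theorem, since $p\cdot e_i>0$. If $\ell^{\rm CE}(x,p)=0$, then $x\in\mathcal C$ by (a) and (b). Monotonicity gives $p\cdot x_i\ge p\cdot e_i$, and feasibility forces equality. So $(x,p)$ is an interior equilibrium, and the first-order conditions give $M=0$. Conversely, equilibria have zero loss, and so do pairs with $M=W=0$, by (c). ∎

By (2), an equilibrium price determines its allocation. Since $p^*=P_i(x_i^*)$, distinct equilibria give each agent distinct bundles. Taking $z=e_i$ in (2) also gives

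$$f_i(x_i^*)-f_i(e_i)\ge c|\zeta_i|^2. \tag{3}$$

**Lemma A.3.** *Suppose $f^\circ$ satisfies (G1). Then it has finitely many equilibria. For small $r$, every $f\in\mathcal N_r$ has exactly one equilibrium within $O(r)$ of each of them, and no others. Moreover, $\mathrm{dist}(\omega,\mathcal E)\le CM(\omega)$ for all $\omega\in\mathcal B$.*

*Proof.* The zeros of $\Psi_{f^\circ}$ are isolated in the compact set $\mathcal B$. Choose small disjoint coordinate balls around them. Since $\|\Psi_f-\Psi_{f^\circ}\|_{C^1}=O(r)$, the map $\Psi_f$ is uniformly bi-Lipschitz on each ball and has a zero within $O(r)$ of its center. Outside the balls, $|\Psi_f|\ge c$. Finally, $|\Psi_f|\asymp M$. ∎

**Lemma A.4.** *Let $(x^*,p^*)$ be an equilibrium. Define $E(x)=(P_i(x_i)-P_n(x_n))_{i<n}$ on $\mathcal A$, and let $\mathcal T=\ker DE(x^*)$.*

*(a) $DE(x^*)$ maps onto $(\mathbf 1^\perp)^{n-1}$. Near $x^*$, the efficient allocations therefore form an $(n-1)$-dimensional manifold with tangent space $\mathcal T$.*

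*(b) The map $a\mapsto(p^*\cdot a_i)_i$ is a bijection from $\mathcal T$ to the zero-sum vectors in $\mathbb R^n$.*

*(c) On $\mathcal T$, the map $a\mapsto a_i$ has the same rank as the family $\{w_l\}_{l\ne i}$.*

*Proof.* With $H_i=\nabla^2f_i(x_i^*)$, we have

$$DP_i\,a_i=\big(H_ia_i-(\mathbf 1\cdot H_ia_i)p^*\big)/\tau_i. \tag{4}$$

For $a\in\mathcal T$, we have $\sum_ia_i=0$, and all the $DP_i\,a_i$ equal one vector $q$. If also $p^*\cdot a_i=0$ for all $i$, then

$$0=\sum_ia_i\cdot q=\sum_ia_i^\top H_ia_i/\tau_i,$$

so $a=0$. Thus the map in (b) is injective, and $\dim\mathcal T\le n-1$. On the other hand, $\mathcal T$ is defined by $(n-1)(m-1)$ equations in a space of dimension $(n-1)m$. So $\dim\mathcal T=n-1$, which proves (a) and (b).

By (4), $\ker DP_l=\mathbb Rw_l$. The kernel of the map in (c) therefore consists of the vectors with $a_i=0$, $a_l=s_lw_l$ for $l\ne i$, and $\sum_{l\ne i}s_lw_l=0$. Rank–nullity gives (c). ∎

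**Proof of Proposition 3.3.** Openness follows from Lemma A.3 and the continuity of $D\Psi_f$, $\zeta_i$ and $w_i$.

For density, let $f$ be smooth, and add $\chi(z)\,b_i\cdot z$ to $f_i$, with $b$ small. Each equilibrium of the new economy gives a solution of $\Phi=b$, where

$$\Phi(x,p,\tau)=(\tau_ip-\nabla f_i(x_i))_i.$$

This is a smooth map from the interior of $\mathcal B\times\mathbb R^n$, which has dimension $nm$, to $\mathbb R^{nm}$. By (4), a kernel vector of $D\Psi$ gives a kernel vector of $D\Phi$. So Sard's theorem gives (G1) for almost every $b$. Each set $\{x_i=e_i\}$ has dimension less than $nm$, so its image under $\Phi$ is null. This gives (G2).

Finally, near each equilibrium bundle $x_i^*$, add a small quadratic form in $z-x_i^*$, multiplied by a bump function. The old equilibria remain equilibria, and by Lemma A.3 no new ones appear. As the Hessians vary, the vectors $w_i$ range independently over open sets, so (G3) can be met. ∎

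## B Bounding $L^{\rm FD}$ and $L^{\rm CE}$

**Lemma B.1 (probes exist).** *Let $\omega^*=(x^*,p^*)$ be an equilibrium of $f\in\mathcal N_r$, and let $|z-x_i^*|\le c$. Within distance $C|z-x_i^*|$ of $\omega^*$, the set $\mathcal A\times\Delta$ contains:*

*(a) a pair with $x_i=z$ and $W=0$;*

*(b) if $n>m$, a pair with $x_i=z$ and $M=0$.*

*Proof.* (a) By (G2), $|\zeta_i|\ge c$. Let $p\in\Delta$ be proportional to $p^*+s\zeta_i$, where

$$s=-\frac{p^*\cdot(z-x_i^*)}{\zeta_i\cdot(z-e_i)}.$$

Then $p\cdot(z-e_i)=0$. Let $\Pi$ be the orthogonal projection onto $p^\perp$. For $l\ne i$, set

$$x_l=e_l+\Pi\Big(\zeta_l-\frac{z-x_i^*}{n-1}\Big).$$

The arguments of $\Pi$ sum to $e_i-z\in p^\perp$. Hence the allocation sums to $\mathbf 1$ and is balanced. All changes are $O(|z-x_i^*|)$.

(b) By Lemma A.4 and (G3), the map $x\mapsto(x_i,E(x))$ has surjective derivative at each equilibrium of $f^\circ$. The corresponding map for $f$ is $O(r)$-close in $C^1$. Use the inverse function theorem to solve $(x_i,E(x))=(z,0)$, and put $p=P_i(z)$. ∎

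**Lemma B.2 (accuracy of a fit).** *Suppose every average in a fit at $b$ with width $s$ has error at most $\xi s^\beta$, where $\xi\ge1$. Then for all $y\in K'$,*

$$|\nabla\hat u_i(y)-\nabla u_i(y)|\le C\xi\,(s+|y-b|)^{\beta-1}.$$

*Proof.* Let $Q$ be the Taylor polynomial of $u_i$ at $b$ of degree $\lceil\beta\rceil-1$. The polynomial $z\mapsto(\hat u_i-Q)(b+sz)$ is $O(\xi s^\beta)$ on $Z$, and hence so are its coefficients. Therefore

$$|\nabla(\hat u_i-Q)(y)|\le C\xi s^{\beta-1}(1+|y-b|/s)^{\beta-1}.$$

Add the Taylor bound $|\nabla(u_i-Q)(y)|\le C|y-b|^{\beta-1}$. ∎

For the analysis, let the algorithm complete all its epochs, even if this takes more than $T$ rounds. This can only increase the losses.

Normalize the error of each average by $s^\beta$, where $s$ is the width of its fit. Each probe is chosen before its samples are drawn, so a normalized error exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2\sigma^2)}$. Let $\xi_k$ be the maximum of 1 and the $n|Z|$ absolute normalized errors of epoch $k$. Then $\mathbb E\xi_k^{2\beta}\le C$.

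Let $\mathcal G$ be the event that all normalized errors, including those of the initialization, are at most $\log T$ in absolute value. There are $O(T)$ averages, so $\mathbb P(\mathcal G^c)\le1/T$ for large $T$.

**Lemma B.3.** *On $\mathcal G$, there is an equilibrium $\omega^*$ with $|\omega^k-\omega^*|\le h_k$ for all $k$. For $k\ge1$, write $\xi=\xi_{k-1}$. Then:*

*(a) $\ell^{\rm CE}(\omega^k)\le C\xi^{2\beta}h_k^{2\beta-2}$;*

*(b) the balanced probes of epoch $k$ have $\ell^{\rm CE}\le Ch_k^2$;*

*(c) if $n>m$, the efficient probes of epoch $k$ have $\ell^{\rm FD}\le C\xi^{2\beta}h_k^{2\beta-2}$ and $\ell^{\rm CE}\le C\xi h_k$.*

*Proof.* Equilibria exist by the Arrow–Debreu theorem, and they lie in $\mathcal B$. So Lemma B.2 gives $M(\omega^0)\le Ch_0^{\beta-1}\log T$. Since $\beta>2$, Lemma A.3 places $\omega^0$ within $h_0$ of an equilibrium $\omega^*$.

Suppose $|\omega^{k-1}-\omega^*|\le h_{k-1}$. By Lemma B.2, on $\mathcal A\times\Delta$,

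$$|M_{\hat u}(\omega)-M(\omega)|\le C\xi\,(h_k+|\omega-\omega^{k-1}|)^{\beta-1}. \tag{5}$$

Let $\omega'$ be any pair with $M(\omega')=0$ and $|\omega'-\omega^*|\le Ch_k$. Then $J_k(\omega')\le C\xi h_k^{\beta-1}$. If $J_k(\omega)\le J_k(\omega')$, the penalty term gives $|\omega-\omega^{k-1}|\le C\xi h_k$. Applying (5) again gives

$$|\omega-\omega^*|\le C\xi h_k,\qquad M(\omega)\le C\xi^\beta h_k^{\beta-1}. \tag{6}$$

Take $\omega'=\omega^*$ and $\omega=\omega^k$. Lemma A.3 gives $\mathrm{dist}(\omega^k,\mathcal E)\le C(\log T)^\beta h_k^{\beta-1}\le h_k$. The nearest equilibrium is $\omega^*$, because equilibria are a constant distance apart and $\xi h_k\le h_0\log T\to0$. This completes the induction. Part (a) follows from (6) and Lemma A.2(c), since $W(\omega^k)=0$.

Each required bundle is now within $Ch_k$ of $x_i^*$. By Lemma B.1(a), a balanced probe is within $Ch_k$ of $\omega^*$. So it has $M\le Ch_k$ and $W=0$, which gives (b).

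By Lemma B.1(b), an efficient probe satisfies (6). By (3) and (G2), it has $\ell^{\rm SI}=0$. Both $M$ and $W$ are Lipschitz and vanish at $\omega^*$. Lemma A.2(c) now gives (c). ∎

### B.1 Proof of Theorem 4.1

The initialization takes $O(h_0^{-m-2\beta})=O(T^{1/\beta})$ rounds. Losses per round are bounded, so $\mathcal G^c$ contributes $O(1)$ to the expectations.

Each completed epoch has $h_k\ge h$ and lasts $O(h_k^{-2\beta})$ rounds. The final pair has $h_k<h$ and is played at most $T$ times. We take expectations in Lemma B.3, use $\ell^{\rm FD}\le\ell^{\rm CE}$, and sum the geometric series.

In balanced mode,

$$\mathbb EL_T^{\rm CE}\le C\big(T^{1/\beta}+h^{2-2\beta}+Th^{2\beta-2}\big),$$

which gives (a). In efficient mode,

$$
\mathbb EL_T^{\rm FD}\le C\big(T^{1/\beta}+h^{-2}+Th^{2\beta-2}\big),\qquad
\mathbb EL_T^{\rm CE}\le C\big(T^{1/\beta}+h^{1-2\beta}+Th^{2\beta-2}\big).
$$

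In the stated range of $h$, we have $h^{-2}\le T^{1/\beta}\le Th^{2\beta-2}\le\sqrt T\le h^{1-2\beta}$. This gives (b). ∎

## C Lower Bounds

We first prove one testing lemma, and then construct the functions to which it is applied.

**Lemma C.1.** *Fix $f\in\mathcal N_{r/2}$, a $C^\infty$ function $g$ on $[0,1]^m$, and a closed set $U\subseteq\mathcal X$. Assume that $\nabla g(y_1)$ and $\nabla f_1(y_1)$ are linearly independent for all $y\in\mathcal C\cap U$. Let $0<h\le1$, and suppose a mechanism satisfies*

$$
\sum_t\mathbb P_f(x_t\notin U)\le\frac T4,\qquad
h^{2\beta}\sum_t\mathbb E_f\min\Big\{1,\frac{g(x_{t,1})^2}{h^2}\Big\}\le1. \tag{7}
$$

*Then $F\ge cTh^{2\beta-2}$.*

*Proof.* Let $\varphi_1=\sin$ and $\varphi_2=1-\cos$. Then $|\varphi_a(s)|\le2\min\{1,|s|\}$ and $(\varphi_1')^2+(\varphi_2')^2=1$. Put $f^0=f$. For $a=1,2$, define $f^a$ by changing only agent 1:

$$f_1^a=f_1+\varepsilon h^\beta\chi\,\varphi_a(g/h).$$

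The derivatives of order $j$ of the perturbation are $O(\varepsilon h^{\beta-j})$, so by interpolation its $C^\beta$ norm is $O(\varepsilon)$. For a small constant $\varepsilon$, Lemma A.1(b) gives $f^a\in\mathcal N_r$.

Let $\mathbb P_a$ be the law of the history under $f^a$. The chain rule for relative entropy and (7) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le C\varepsilon^2$. By Pinsker's inequality, we may fix $\varepsilon$ so that both total variation distances are at most $1/8$.

We claim that

$$\max_{a\in\{0,1,2\}}\ell^{\rm FD}_{f^a}(x)\ge c_1h^{2\beta-2}\quad\text{for all }x\in U. \tag{8}$$

Write the maximum as $\delta^2$. We may assume that $\delta$ is below a small constant. By Lemma A.2(b), each $f^a$ has a contract allocation $y^a$ within $C\delta$ of $x$. Efficiency gives $\nabla f_1^a(y_1^a)\wedge\nabla f_2(y_2^a)=0$. Gradients are uniformly Lipschitz on $K'$, so for $a=1,2$,

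$$
C\delta\ge\big|\nabla f_1^a(y_1^0)\wedge\nabla f_2(y_2^0)\big|
=\varepsilon h^{\beta-1}\,\big|\varphi_a'(g(y_1^0)/h)\big|\,\big|\nabla g(y_1^0)\wedge\nabla f_2(y_2^0)\big|.
$$

Here $\nabla f_2(y_2^0)$ is parallel to $\nabla f_1(y_1^0)$. By compactness, the last factor is at least $c$ for all $y^0\in\mathcal C$ close enough to $U$. One of the two values $|\varphi_a'|$ is at least $1/\sqrt2$. This proves (8).

Let $A_{t,a}$ be the event $\{\ell^{\rm FD}_{f^a}(x_t)\ge c_1h^{2\beta-2}\}$. By (7), (8) and Markov's inequality,

$$
\frac{3T}4\le\sum_{t,a}\mathbb P_0(A_{t,a})\le\sum_{t,a}\mathbb P_a(A_{t,a})+\frac T4\le\frac{3F}{c_1h^{2\beta-2}}+\frac T4.\qquad∎
$$

The next lemma is the source of the exponent $\gamma$.

**Lemma C.2 (a costly direction).** *Let $f$ be smooth and nondegenerate. There is a $C^\infty$ function $g$ such that $\nabla g(x_1^*)$ and $p^*$ are linearly independent at every equilibrium, and*

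$$|g(x_1)|\le C\Big(\ell^{\rm CE}(x,p)+\sqrt{\ell^{\rm FD}(x)}\Big)\quad\text{on }\mathcal X\times\Delta. \tag{9}$$

*Proof.* Fix an equilibrium $\omega^*$. Let $(x,p)$ be close to it, and write $\ell=\ell^{\rm CE}(x,p)$.

*Step 1: the CE loss controls distances and budgets.* Let $d_i$ be a demand of agent $i$ at $p$. By Berge's theorem it is close to $x_i^*$, so $P_i(d_i)=p$ and $p\cdot d_i=p\cdot e_i$. Inequality (2) with base point $d_i$ gives

$$p\cdot(e_i-x_i)+c|x_i-d_i|^2\le C\ell.$$

The numbers $p\cdot(e_i-x_i)$ have the nonnegative sum $p\cdot(\mathbf 1-\sum_ix_i)$, and all prices are at least $c$. Hence

$$|p\cdot(x_i-e_i)|\le C\ell,\qquad |x-d|^2\le C\ell,\qquad \Big|\mathbf 1-\sum_ix_i\Big|\le C\ell.$$

The excess demand $s=\sum_id_i-\mathbf 1$ therefore satisfies $|s|\le C\sqrt\ell$ and $p\cdot s=0$. The pair $((d_i-s/n)_i,p)$ is balanced and has $M\le C\sqrt\ell$. Lemma A.3 now gives $|(x,p)-\omega^*|^2\le C\ell$. Expanding $p\cdot(x_i-e_i)$ around $\omega^*$, we obtain

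$$p^*\cdot(x_i-x_i^*)=-\zeta_i\cdot(p-p^*)+O(\ell). \tag{10}$$

*Step 2: the price nearly determines the allocation.* Put $\eta=\ell+\sqrt{\ell^{\rm FD}(x)}$. By Lemma A.2(a,b), some $y\in\mathcal C$ has $|y-x|\le C\sqrt{\ell^{\rm FD}(x)}\le C\sqrt\ell$. The manifold in Lemma A.4 is smooth, so $y-x^*$ is within $C|y-x^*|^2\le C\ell$ of $\mathcal T$. Thus $x-x^*$ is within $C\eta$ of $\mathcal T$.

For $q\in\mathbf 1^\perp$, let $\Lambda(q)\in\mathcal T$ be the vector with $p^*\cdot\Lambda_i(q)=-\zeta_i\cdot q$ for all $i$. It exists and is unique by Lemma A.4(b), since $\sum_i\zeta_i=0$. That lemma and (10) give

$$x-x^*=\Lambda(p-p^*)+O(\eta).$$

*Step 3: one direction is left over.* The subspace $V=\Lambda_1(\mathbf 1^\perp)\subset\mathbb R^m$ has dimension at most $m-1$. Choose a nonzero $\nu\perp V$. Then $|\nu\cdot(x_1-x_1^*)|\le C\eta$.

Since $\zeta_1\ne0$ and $p^*\cdot\zeta_1=0$, the vector $\zeta_1$ is not a multiple of $\mathbf 1$. So $p^*\cdot\Lambda_1(q)=-\zeta_1\cdot q\ne0$ for some $q\in\mathbf 1^\perp$. Thus $p^*$ is not orthogonal to $V$, and $\nu$ is not parallel to $p^*$.

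The finitely many equilibria give agent 1 distinct bundles. Choose $g$ equal to the corresponding function $\nu\cdot(z-x_1^*)$ near each of them. Then (9) holds near $\mathcal E$. Elsewhere it holds because $\ell^{\rm CE}\ge c$, by Lemma A.2(d). ∎

**Lemma C.3 (few agents).** *Let $n\le m$, and let $f^\circ$ be smooth and nondegenerate. There are a smooth nondegenerate $f\in\mathcal N_{r/2}$ and a $C^\infty$ function $g$ with two properties: $g(y_1)=0$ for all $y\in\mathcal C$, and $\nabla g(x_1^*)$ and $p^*$ are linearly independent at every equilibrium.*

*Proof.* We first arrange that, for every equilibrium,

$$y\in\mathcal C,\quad y_1=x_1^*\quad\Longrightarrow\quad y=x^*. \tag{11}$$

Put $R_l(z)=\prod_{(x^*,p^*)\in\mathcal E}|z-x_l^*|^4$ and

$$f_l(z)=f_l^\circ(z)+\chi(z)R_l(z)(\alpha_l+b_l\cdot z).$$

For small $(\alpha,b)$, this economy lies in $\mathcal N_{r/2}$. The gradients and Hessians at the equilibrium bundles are unchanged. By Lemma A.3, it has the same equilibria and is nondegenerate.

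Suppose $y$ violates (11). Then $P_l(y_l)=p^*$ for all $l$. Let $S=\{l:y_l\ne x_l^*\}$ and $s=|S|$, so that $1\le s\le n-1<m$. Other equilibria have other prices, so $R_l(y_l)\ne0$ for $l\in S$.

The tuple $(y_l)_{l\in S}$ has a prescribed sum, so it lies in an affine space of dimension $(s-1)m$. Consider the open part of this space where the bundles are interior to $K'$ and all $R_l(y_l)\ne0$. There, varying $(\alpha_l,b_l)$ changes $\nabla f_l(y_l)$ in an arbitrary direction. Hence the map

$$\big((y_l)_{l\in S},\alpha,b\big)\longmapsto(P_l(y_l)-p^*)_{l\in S}$$

is a submersion into a space of dimension $s(m-1)>(s-1)m$. Its zero set has smaller dimension than the space of parameters $(\alpha,b)$, so it projects to a null set of parameters. There are finitely many equilibria and sets $S$. Thus (11) holds for almost every small $(\alpha,b)$, and we fix such a choice.

By Lemma A.4(c) and (G3), the map $y\mapsto y_1$ is an immersion of the efficient manifold at $x^*$. It takes a neighborhood of $x^*$ to a smooth submanifold $\Sigma\subset\mathbb R^m$ of dimension $n-1<m$. By (11) and the compactness of $\mathcal C$, every contract bundle of agent 1 in a small ball around $x_1^*$ lies in $\Sigma$.

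Choose a smooth function supported in that ball, vanishing on $\Sigma$, and with nonzero gradient at $x_1^*$. This gradient is orthogonal to $\{a_1:a\in\mathcal T\}$, whereas $p^*$ is not, by Lemma A.4(b). Let $g$ be the sum of these functions over the equilibria, with disjoint supports. ∎

### C.1 Proof of Theorem 4.2

(a) Apply Lemma C.1 with $f=f^\circ$, $g(z)=z_1$, $U=\mathcal X$ and $h=T^{-1/(2\beta)}$. The independence condition holds because $m\ge2$ and all entries of $\nabla f_1$ are positive. In particular, $B\ge F\ge1$ for large $T$.

(b) Take $f=f^\circ$, and take $g$ from Lemma C.2. Let $U$ be a closed neighborhood of the equilibrium allocations, small enough for the independence condition. We have $\ell^{\rm CE}(x,p)\ge c$ for $x\notin U$. So the first condition in (7) holds whenever $B\le c_0T$, for a suitable constant $c_0$.

By (9) and the inequality $\min\{1,s^2\}\le s$ for $s\ge0$,

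$$\min\Big\{1,\frac{g(x_1)^2}{h^2}\Big\}\le C\Big(\frac{\ell^{\rm CE}(x,p)}h+\frac{\ell^{\rm FD}(x)}{h^2}\Big).$$

The second quantity in (7) is therefore at most $C(Bh^{2\beta-1}+Fh^{2\beta-2})$. Choose

$$h=c\min\{B^{-1/(2\beta-1)},\,F^{-1/(2\beta-2)}\}.$$

Lemma C.1 gives $F\ge cT\min\{B^{-\gamma},1/F\}$, and hence $F\ge c\min\{TB^{-\gamma},\sqrt T\}$.

If $B>c_0T$, then $TB^{-\gamma}\le CT^{1/(2\beta-1)}$, and the same bound follows from (a). Finally, $B\ge F\ge c\min\{T/B,\sqrt T\}$ gives $B\ge c\sqrt T$.

(c) Take $f$ and $g$ from Lemma C.3, and choose $U$ as in (b). Since $g$ vanishes on the contract bundles of agent 1, Lemma A.2(b) gives $g(x_1)^2\le C\ell^{\rm FD}(x)$. Thus (7) holds with $h=cF^{-1/(2\beta-2)}$. Lemma C.1 gives $F\ge cT/F$. ∎

## D CES Economies

**Proof of Proposition 5.1.** Conditions (A1) and (A2) are immediate. At a contract allocation, every agent holds some resource. If she held none of resource $j$, her infinite marginal utility for it would allow a mutually beneficial trade. So all coordinates are positive. The compactness argument in Lemma A.1(b) uses only (A1), and it gives (A3) for small $\kappa$.

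Near an equilibrium price, with $\varsigma=1/(1-\rho)>1$, demand is

$$d_{ij}(p)=\frac{(p\cdot e_i)\,a_{ij}p_j^{-\varsigma}}{\sum_k a_{ik}p_k^{1-\varsigma}}.$$

The Jacobian of aggregate demand has positive off-diagonal entries and annihilates $p$. By the Perron–Frobenius theorem, its kernel is $\mathbb Rp$. A kernel vector $(\dot x,\dot p)$ of $D\Psi_f$ solves the linearized first-order and budget conditions, so $\dot x_i=Dd_i\,\dot p$. It also has $\sum_i\dot x_i=0$ and $\dot p\in\mathbf 1^\perp$, so it is zero. This proves (G1).

The first-order conditions show that every interior efficient allocation has the form

$$x_{ij}=\frac{\lambda_ia_{ij}}{\sum_l\lambda_la_{lj}},\qquad\lambda_l>0.$$

Also $w_i=x_i/(1-\rho)$. So $\{w_l\}_{l\ne i}$ has the same rank as $A_{-i}$, which gives the criterion for nondegeneracy.

If $n\le m$, choose $b\ne0$ with $A_{-1}b=0$, and put

$$g(z)=\chi(z)\sum_jb_ja_{1j}\Big(\frac1{z_j}-1\Big).$$

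For $y\in\mathcal C$, we have $g(y_1)=\sum_{l\ne1}(\lambda_l/\lambda_1)\sum_ja_{lj}b_j=0$. The matrix $A_{-1}$ is positive, so $b$ has entries of both signs. Hence so does $\nabla g(y_1)=(-b_ja_{1j}/y_{1j}^2)_j$, which is therefore linearly independent of $\nabla f_1(y_1)$.

Lemma C.1 does not use nondegeneracy, and it now applies with $U=\mathcal X$. The argument for Theorem 4.2(c) gives $F\ge c\sqrt T$, with no condition on $B$. ∎
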